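# The efficiency limit of convoluted rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Convoluted rank regression targets the same coefficient vector at every bandwidth, so its debiased estimators can be averaged over bandwidths. We ask how much information this whole family carries. For errors with finite Fisher information, and under mild conditions on the kernel, we show that the infimum of the asymptotic variances of signed averages does not depend on the kernel. It equals the infimum over all smooth even losses of pairwise differences, convex or not. We call the resulting quantity the pairwise information and compare it with the Fisher information. If the log-density is Lipschitz and the characteristic function has no zeros, the two agree exactly when the Kullback–Leibler divergence between shifts of the error law is symmetric. For gamma errors with shape $\nu>2$, they agree exactly when $\nu\le4$. For Gumbel errors, their ratio is $4/3-\sqrt3/\pi$. Over log-concave errors, the infimum of the ratio is zero. Finally, under a sub-Gaussian design and sparsity and growth conditions, we construct high-dimensional simultaneous confidence intervals that attain the bound without knowledge of the error law.

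*Keywords:* Convoluted rank regression, debiased method, efficiency bound, pairwise differences, simultaneous inference.

## 1 Introduction

Rank regression minimizes the sum of the absolute differences between residuals. It needs no moment condition on the errors and loses little under normality (Hettmansperger and McKean, 2010), and these properties persist in high dimensions (Wang et al., 2020). To ease computation, Zhou et al. (2024) convolved the absolute value with a kernel of bandwidth $h$, which gives convoluted rank regression (CRR). Cai et al. (2025) debiased the penalized CRR estimator and developed bootstrap simultaneous confidence intervals. They also compared its efficiency with that of least squares, Huber and quantile methods.

Two features of their theory suggest a further question. The target of CRR is the true coefficient vector for every $h$, and the asymptotic covariance is always a scalar multiple of the same matrix. The bandwidths therefore provide a continuum of valid estimators, and a single set of weights combines them optimally for all coordinates. How efficient can such a combination be, and does it reach the Fisher information?

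For several other families, the analogous question is settled. Bickel (1982) showed that the slopes can be estimated as efficiently as if the error density were known. Bradic et al. (2011) combined losses with estimated weights, and Zhao and Xiao (2014) approached the Fisher bound by combining regression quantiles. Feng et al. (2024) found the best convex loss of individual residuals, which is fully efficient for log-concave errors. Tu et al. (2026) reached the Fisher bound with nonmonotone rank scores. General losses of pairwise differences were studied by Honoré and Powell (1994); see also Powell (1994). The results closest to ours are the variance formulas of Zhou et al. (2024) and Cai et al. (2025), which concern one loss at a time. To our knowledge, the best variance over all pairwise losses has not been determined.

The pairwise problem differs from the others because the score cannot be chosen freely. It must be the convolution of an odd function with the error density itself. The cost of this restriction turns out to range from nothing to almost all of the information. Our results are of three kinds.

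- For errors with finite Fisher information, we identify the information $I_2(f)$ carried by all the bandwidths. It is free of the kernel and bounds every regular odd pairwise estimating equation. If the characteristic function has no zeros, it also bounds every regular influence function that keeps mean zero and finite variance under added symmetric heteroscedastic noise.
- We compare $I_2(f)$ with the Fisher information $I(f)$. We characterize equality for Lipschitz log-densities with nonvanishing characteristic function, find a sharp threshold in the gamma family, and evaluate the Gumbel case exactly. We also exhibit a log-concave density with $I(f)=\infty$ and $I_2(f)<\infty$.
- Under the design and sparsity conditions of Section 4, we attain $I_2(f)$ with data-driven weights and justify bootstrap simultaneous confidence intervals.

Section 2 introduces the bound, Section 3 evaluates it, and Section 4 treats inference. Section 5 concludes. The proofs follow in the Supplementary Material.

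**Notations:** We write $\check u(x)=u(-x)$ and use $*$ for convolution. The inner product and norm of $L^2(f)$ are $\langle g_1,g_2\rangle=\int g_1g_2f$ and $\|g\|$. For a vector $\boldsymbol x$ and an index set $\mathcal G$, let $\|\boldsymbol x\|_{\mathcal G}=\max_{k\in\mathcal G}|x_k|$. The relation $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semidefinite. The symbol $\lesssim$ denotes inequality up to a constant factor.

## 2 The pairwise information

Consider independent and identically distributed observations from
$$
Y_i=\boldsymbol X_i^\top\boldsymbol\beta^*+\epsilon_i,\qquad i=1,\dots,n.
$$
Here $\boldsymbol X_i\in\mathbb R^p$ has mean zero and covariance $\mathbf\Sigma=\mathbf\Omega^{-1}$, and $\epsilon_i$ is independent of $\boldsymbol X_i$ with density $f$. With $K_h(\cdot)=h^{-1}K(\cdot/h)$, the convoluted rank loss and its derivative are
$$
L_h(t)=\int|t-x|K_h(x)\,dx,\qquad \varphi_h(t)=L_h'(t)=\int_{-t}^tK_h(x)\,dx.
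$$

More generally, an even pairwise loss with derivative $\varphi$ leads to the equation
$$
\sum_{i\ne j}\varphi\{(Y_i-Y_j)-(\boldsymbol X_i-\boldsymbol X_j)^\top\boldsymbol\beta\}(\boldsymbol X_i-\boldsymbol X_j)=\boldsymbol 0.
$$
Let $\Phi$ be the space of odd, bounded functions with a bounded continuous derivative. Define
$$
\psi_\varphi=\varphi*f,\qquad a(\varphi)=\mathbb E\varphi'(\epsilon_1-\epsilon_2),\qquad v(\varphi)=\|\psi_\varphi\|^2 .
$$
The influence function and the asymptotic covariance associated with this equation are
$$
\frac{\psi_\varphi(\epsilon)}{a(\varphi)}\,\mathbf\Omega\boldsymbol X
\qquad\text{and}\qquad
\frac{v(\varphi)}{a(\varphi)^2}\,\mathbf\Omega. \tag{2.1}
$$
For $\varphi=\varphi_h$, Cai et al. (2025, Theorems 2.2 and 3.1) established these expressions for their debiased estimator $\widetilde{\boldsymbol\beta}_h$. For any density $f$, we define the *pairwise information* by
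$$
I_2(f)=\sup_{\varphi\in\Phi}\frac{a(\varphi)^2}{v(\varphi)},\qquad 0/0:=0 .
$$

Now take a finite average $\sum_hw_h\widetilde{\boldsymbol\beta}_h$ with real weights summing to one. By (2.1), its asymptotic covariance is $V(w)\mathbf\Omega$, where
$$
V(w)=\Big\|\sum_hw_h\,\psi_{\varphi_h}/a(\varphi_h)\Big\|^2 .
$$

We use the following assumptions.

- **(A1)** The sub-Gaussian norm of $\boldsymbol u^\top\boldsymbol X_i$ is at most $v_0\|\boldsymbol u\|_2$ for all $\boldsymbol u$, and the eigenvalues of $\mathbf\Sigma$ lie in $[c_\Sigma,C_\Sigma]$, for positive constants $v_0,c_\Sigma,C_\Sigma$.
- **(A2)** The kernel $K$ is a symmetric Lipschitz probability density with $K(0)>0$ and $\int|x|K(x)\,dx<\infty$.
- **(A3)** The density $f$ is absolutely continuous and does not depend on $n$. Its score $\ell=-f'/f$ satisfies $I(f)=\|\ell\|^2<\infty$.

Assumption (A1) is the design condition of Cai et al. (2025). Assumption (A2) covers the Epanechnikov, biweight, cosine and Gaussian kernels. Assumption (A3) requires neither moments nor symmetry.

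Let $\mathcal S$ be the closure of $\{\psi_\varphi:\varphi\in\Phi\}$ in $L^2(f)$, and let $\ell_2$ be the projection of $\ell$ on $\mathcal S$. Further define
$$
\mathcal N=\{g\in L^2(f):\ (gf)*\check f\ \text{is an even function}\}.
$$

**Theorem 2.1.** *Under Assumptions (A2) and (A3), the linear span of $\{\psi_{\varphi_h}:h>0\}$ is dense in $\mathcal S$, and $\mathcal S^\perp=\mathcal N$. Moreover,*
$$
0<I_2(f)=\|\ell_2\|^2=\min_{g\in\mathcal N}\|\ell-g\|^2\le I(f),
\qquad \inf_wV(w)=\frac1{I_2(f)} .
$$

Thus the bandwidths of a single kernel exhaust all pairwise losses. The space $\mathcal N$ describes what is lost. A function $g$ lies in $\mathcal N$ when the Fourier transforms of $gf$ and $f$ have the same phase modulo $\pi$ wherever both are nonzero.

Adding symmetric noise preserves this phase, a fact that Delaigle and Hall (2016) exploited in deconvolution. This suggests a second meaning of $I_2(f)$. Call $\eta$ a *symmetric noise* if $(\boldsymbol X,\eta)$ is independent of $\epsilon$ and the law of $\eta$ given $\boldsymbol X$ is symmetric about zero. That law may depend on $\boldsymbol X$ in any way.

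Fix $p$. The influence function $\boldsymbol\phi$ of a regular, asymptotically linear estimator of $\boldsymbol\beta^*$ satisfies
$$
\mathbb E\{\boldsymbol\phi(\boldsymbol X,\epsilon)\,\ell(\epsilon)\boldsymbol X^\top\}=\mathbf I. \tag{2.2}
$$

**Theorem 2.2.** *Suppose that Assumptions (A1) and (A3) hold and that $\boldsymbol\phi$ satisfies (2.2). Suppose also that one of the following conditions holds.*

*(a) We have $\boldsymbol\phi(\boldsymbol x,y)=\mathbb E\,\boldsymbol q(y-\epsilon_2,\boldsymbol x,\boldsymbol X_2)$, where $\boldsymbol q$ is odd in its first argument and $\mathbb E\|\boldsymbol q(\epsilon_1-\epsilon_2,\boldsymbol X_1,\boldsymbol X_2)\|_2^2<\infty$.*

*(b) The characteristic function of $f$ has no zeros, and $\boldsymbol\phi(\boldsymbol X,\epsilon+\eta)$ has mean zero and finite variance for every symmetric noise $\eta$.*

*Then $\operatorname{Cov}\{\boldsymbol\phi(\boldsymbol X,\epsilon)\}\succeq\mathbf\Omega/I_2(f)$. In both cases the constant is best possible.*

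Case (a) covers pairwise equations in which the loss and the weight of a pair depend on its predictors. Case (b) does not involve pairs at all. It shows that the gap between $I_2(f)$ and $I(f)$ is exactly the price of remaining unbiased under symmetric heteroscedastic noise, as CRR does.

## 3 Comparison with the Fisher information

### 3.1 When no information is lost

Write $\mathrm{KL}(t)=\int f(x)\log\{f(x)/f(x+t)\}\,dx$. Replacing $t$ by $-t$ interchanges the two arguments of this divergence.

**Theorem 3.1.** *(i) Suppose that Assumption (A3) holds, $f$ is symmetric about some point, and its characteristic function does not vanish identically on any interval. Then $I_2(f)=I(f)$.*

*(ii) Suppose that $\log f$ is Lipschitz on $\mathbb R$ and the characteristic function of $f$ has no zeros. Then $I_2(f)=I(f)$ if and only if $\mathrm{KL}(t)=\mathrm{KL}(-t)$ for all $t$.*

Part (i) applies to normal, logistic, Laplace and Student errors. For Cauchy errors, the gain cannot be obtained by tuning a single kernel and bandwidth. Each $\psi_{\varphi_h}$ is monotone, and the best monotone score has efficiency about $0.88$ (Feng et al., 2024).

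Part (ii) shows that information is lost for every asymmetric Laplace law. There $\mathrm{KL}(t)/|t|$ tends to the two different tail rates as $t\to\pm\infty$.

Symmetry of $f$ is nevertheless not necessary for full efficiency.

**Theorem 3.2.** *Let $f$ be the gamma density with shape $\nu>2$. Then $\mathcal N$ is spanned by the functions $f^{(2k)}/f$ with integers $0\le k<\nu/4$, and*
$$
I_2(f)=I(f)\quad\text{if and only if}\quad \nu\le4 .
$$
*For $\nu>4$,*
$$
\frac{I_2(f)}{I(f)}\le1-\frac{2(\nu-4)}{(\nu-3)(\nu+2)},
$$
*with equality when $\nu\le8$.*

It is therefore the more skewed gamma laws that lose nothing. Their densities are too rough at the origin for $f''/f$ to be square integrable.

### 3.2 How much information can be lost

Gumbel errors arise when a Weibull regression model is written on the logarithmic scale. In this case $\mathcal N$ is infinite dimensional, but the projection can still be computed.

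**Theorem 3.3.** *For $f(x)=\exp(x-e^x)$, we have $I(f)=1$ and*
$$
I_2(f)=\frac43-\frac{\sqrt3}{\pi}=0.7820\ldots .
$$

Ordinary rank regression has efficiency $3/4$ here, so it already collects about $96\%$ of the pairwise information. Table 1 places these results beside the classical efficiencies.

**Table 1.** Asymptotic efficiencies relative to the Fisher bound, evaluated from closed forms.

| Error law | Least squares | Rank regression | Pairwise bound $I_2/I$ |
|---|---|---|---|
| Normal | 1 | 0.955 | 1 |
| Laplace | 0.500 | 0.750 | 1 |
| Cauchy | 0 | 0.608 | 1 |
| Gamma, $\nu=3$ | 0.333 | 0.422 | 1 |
| Gamma, $\nu=6$ | 0.667 | 0.727 | 0.833 |
| Gumbel | 0.608 | 0.750 | 0.782 |

The table might suggest that pairwise losses keep a fixed fraction of the information, at least for log-concave errors. They do not.

**Theorem 3.4.** *The density*
$$
f_\star(x)=\frac{\sinh(x)\,\mathbf 1\{0\le x\le1\}+\sinh(1)\,e^{1-x}\,\mathbf 1\{x>1\}}{e-1}
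$$
*is log-concave, with $I(f_\star)=\infty$ and $I_2(f_\star)<\infty$. Let $f_\tau$ be its convolution with the $N(0,\tau^2)$ density. Then $f_\tau$ is smooth, positive and log-concave, satisfies Assumption (A3), and*
$$
I_2(f_\tau)/I(f_\tau)\to0\qquad\text{as }\tau\to0 .
$$

For these errors, a convex loss of individual residuals is fully efficient. In contrast, the efficiency of the best pairwise loss tends to zero, even if that loss is nonconvex and is chosen with knowledge of the density.

## 4 Simultaneous inference

We now let $p\ge2$ grow with $n$ and attain the bound with $f$ unknown. Put $b=\lceil\log n\rceil$, $m=\lceil n/b\rceil$ and $N=n-2m$, so that $N/n\to1$. Define
$$
\mathcal H=\{j/b:\ j=1,\dots,b^2\},\qquad
\Phi_n=\Big\{\sum_{h\in\mathcal H}c_h\varphi_h:\ \sum_{h\in\mathcal H}|c_h|\le b\Big\}.
$$

**Algorithm 1.** Simultaneous confidence intervals for $\{\beta_k^*\}_{k\in\mathcal G}$.

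1. Split the sample into parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of sizes $m,m,N$. From $\mathcal I_1$, compute initial estimators $\widehat{\boldsymbol\beta}$ and $\widehat{\mathbf\Omega}$. Set $\widehat\epsilon_i=Y_i-\boldsymbol X_i^\top\widehat{\boldsymbol\beta}$.
2. With indices in $\mathcal I_2$, define
$$
\widehat a(\varphi)=\frac{\sum_{i\ne j}\varphi'(\widehat\epsilon_i-\widehat\epsilon_j)}{m(m-1)},\qquad
\widehat v(\varphi)=\frac1m\sum_i\Big\{\frac{\sum_{j\ne i}\varphi(\widehat\epsilon_i-\widehat\epsilon_j)}{m-1}\Big\}^2 .
$$
Let $\widehat\varphi$ minimize $\widehat v(\varphi)-2\widehat a(\varphi)$ over $\Phi_n$, and write $\widehat a=\widehat a(\widehat\varphi)$.
3. With indices in $\mathcal I_3$, compute
$$
\widehat{\boldsymbol g}_i=\frac1{N-1}\sum_{j\ne i}\widehat\varphi(\widehat\epsilon_i-\widehat\epsilon_j)(\boldsymbol X_i-\boldsymbol X_j),\qquad
\widetilde{\boldsymbol\beta}=\widehat{\boldsymbol\beta}+\frac{\widehat{\mathbf\Omega}}{2\widehat aN}\sum_i\widehat{\boldsymbol g}_i .
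$$
4. With independent standard normal multipliers $\xi_i$, form $\boldsymbol T=(\widehat a\sqrt N)^{-1}\widehat{\mathbf\Omega}\sum_i\xi_i\widehat{\boldsymbol g}_i$. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\boldsymbol T\|_{\mathcal G}$ given the data $\mathcal D$.
5. Report $\widetilde\beta_k\pm N^{-1/2}Q_{1-\alpha}$ for $k\in\mathcal G$.

Step 2 is a convex quadratic program. It applies the score estimation criterion of Cox (1985) to pairwise scores. Steps 3 and 4 are the debiasing step and the bootstrap of Cai et al. (2025), with $\widehat\varphi$ in place of $L_h'$.

Let $\boldsymbol\omega_k^\top$ and $\widehat{\boldsymbol\omega}_k^\top$ be the rows of $\mathbf\Omega$ and $\widehat{\mathbf\Omega}$.

- **(B1)** For some $s=s_n\ge1$, we have $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2+\max_k\|\widehat{\boldsymbol\omega}_k-\boldsymbol\omega_k\|_2=O_p(\sqrt{s\log p/m})$.
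- **(B2)** For some $\iota>0$, we have $s\log^{3/2}p=O(n^{1/2-\iota})$ and $\log^7p=O(n^{1-\iota})$.

Assumption (B1) states the usual rates when $\boldsymbol\beta^*$ and the rows of $\mathbf\Omega$ have at most $s$ nonzero entries. See Cai et al. (2025, Theorem 2.1) for penalized CRR and van de Geer et al. (2014) for the nodewise LASSO.

**Theorem 4.1.** *Suppose that Assumptions (A1)–(A3), (B1) and (B2) hold. Let $\boldsymbol Z\sim N(\boldsymbol 0,\mathbf\Omega)$, and let $\mathcal G\subseteq\{1,\dots,p\}$ be nonrandom and nonempty. There exist random variables $\sigma_n$, determined by $\mathcal I_1$ and $\mathcal I_2$, such that $\sigma_n^2\xrightarrow{\mathbb P}1/I_2(f)$ and*
$$
\sup_t\Big|\mathbb P\big(\sqrt N\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_{\mathcal G}\le\sigma_nt\big)-\mathbb P(\|\boldsymbol Z\|_{\mathcal G}\le t)\Big|\to0,
$$
$$
\sup_t\Big|\mathbb P\big(\|\boldsymbol T\|_{\mathcal G}\le\sigma_nt\mid\mathcal D\big)-\mathbb P(\|\boldsymbol Z\|_{\mathcal G}\le t)\Big|\xrightarrow{\mathbb P}0 .
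$$
*In particular, the intervals of Algorithm 1 have asymptotic simultaneous coverage $1-\alpha$.*

The limiting variance is never larger than that of $\widetilde{\boldsymbol\beta}_h$, whatever the kernel and the bandwidth. It equals the Fisher bound under the conditions of Theorem 3.1(i), and for gamma errors with $2<\nu\le4$.

## 5 Conclusions and discussions

Convoluted rank regression has an efficiency bound of its own, which is shared by all pairwise losses and is reached by combining bandwidths. For the usual symmetric errors, the combination is fully efficient. For Gumbel errors, little can be gained over ordinary rank regression. For some log-concave errors, every pairwise loss is arbitrarily inefficient.

Our results have three limitations. Theorem 2.2 concerns influence functions and is not a minimax bound for arbitrary estimators. Theorem 4.1 holds for each fixed $f$, gives no rate for $\sigma_n^2$, and has not been examined by simulation. Its coverage statement also assumes errors independent of the predictors. Under a fixed symmetric heteroscedastic noise the estimating equation stays unbiased, but its Hessian need not be proportional to $\mathbf\Sigma$, and the best weights may vary with the coordinate.

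## Supplementary Material

### S.1 Proof of Theorem 2.1

For $g\in L^2(f)$, put $w_g=(gf)*\check f\in L^1(\mathbb R)$. If $\varphi$ is measurable and $\mathbb E\varphi^2(\epsilon_1-\epsilon_2)<\infty$, Fubini's theorem gives
$$
\langle g,\psi_\varphi\rangle=\mathbb E\{g(\epsilon_1)\varphi(\epsilon_1-\epsilon_2)\}=\int\varphi\,w_g. \tag{S.1}
$$
The right side vanishes when $\varphi$ is odd and $g\in\mathcal N$. Hence $\mathcal N\subseteq\mathcal S^\perp$.

Conversely, suppose that $g\perp\psi_{\varphi_h}$ for every $h>0$. Let $\zeta$ have density $K$, so that $\varphi_h(t)=\mathbb P(\log t-\log|\zeta|\ge\log h)$ for $t>0$. Let $\mu_1$ be the image under $t\mapsto\log t$ of the finite signed measure $\{w_g(t)-w_g(-t)\}\,dt$ on $(0,\infty)$. Let $\mu_2$ be the law of $-\log|\zeta|$. By (S.1),
$$
(\mu_1*\mu_2)([\log h,\infty))=0\qquad\text{for all }h>0,
$$
so $\mu_1*\mu_2=0$.

Since $K$ is bounded and has a first moment, $z\mapsto\mathbb E|\zeta|^z$ is analytic on $|\operatorname{Re}z|<1$. It equals one at zero, so the Fourier transform of $\mu_2$ has only isolated zeros. The Fourier transform of $\mu_1$ is continuous and must therefore vanish identically. Thus $g\in\mathcal N$.

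We have shown that $\mathcal N\subseteq\mathcal S^\perp\subseteq\{\psi_{\varphi_h}:h>0\}^\perp\subseteq\mathcal N$, which proves the first two assertions. By (S.1), it also follows that
$$
\psi_\varphi\in\mathcal S\quad\text{for every odd }\varphi\text{ with }\mathbb E\varphi^2(\epsilon_1-\epsilon_2)<\infty. \tag{S.2}
$$

Assumption (A3) implies $f'\in L^1(\mathbb R)$. For $\varphi\in\Phi$, integration by parts gives
$$
a(\varphi)=\int\psi_\varphi'f=-\int\psi_\varphi f'=\langle\psi_\varphi,\ell\rangle=\langle\psi_\varphi,\ell_2\rangle. \tag{S.3}
$$
Hence the supremum of $a^2/v$ is $\|\ell_2\|^2$, both over $\Phi$ and over the span of the $\varphi_h$. It is positive because $a(\varphi_h)=2\int K_h\,(f*\check f)$, and both factors of the integrand are continuous and positive at zero. Finally, the functions $\sum_hw_h\varphi_h/a(\varphi_h)$ with $\sum_hw_h=1$ are exactly the members of that span with $a(\varphi)=1$. This gives $\inf_wV(w)=1/I_2(f)$. ∎

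### S.2 Proof of Theorem 2.2

We use the following form of Wiener's lemma (Wiener, 1932). Let $k,G\in L^1(\mathbb R)$. If the Fourier transform of $k$ has compact support and that of $G$ has no zero there, then $k=M*G$ for some $M\in L^1(\mathbb R)$.

**Lemma S.1.** *Suppose that Assumption (A3) holds and $\sup_t\mathbb E\psi^2(\epsilon+t)<\infty$. Then $t\mapsto\psi(\cdot+t)$ is a bounded continuous map into $L^2(f)$. If, in addition, the characteristic function of $f$ has no zeros and $t\mapsto\mathbb E\psi(\epsilon+t)$ is odd, then $\psi\in\mathcal S$.*

*Proof.* The continuous density $f$ is bounded away from zero on some interval, so $\sup_y\int_y^{y+1}\psi^2<\infty$. Also,
$$
\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}f\le1+\int|f'|<\infty .
$$
Translation is continuous in $L^2$ on bounded intervals. Dominated convergence over $j$ proves the first claim.

Let $k_R(x)=(1-\cos Rx)/(\pi Rx^2)$ be the Fejér kernel. Wiener's lemma gives $M_R\in L^1(\mathbb R)$ with $k_R=M_R*f*\check f$. By passing to its real even part, we may take $M_R$ real and even.

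The function $(\psi*\check f)(t)=\mathbb E\psi(\epsilon+t)$ is bounded and odd, and hence so is $\varphi_R=(\psi*\check f)*M_R$. Since $|\psi|*\check f$ is bounded, Fubini's theorem gives $\varphi_R*f=\psi*k_R$. This function lies in $\mathcal S$ by (S.2). Finally,
$$
\|\psi*k_R-\psi\|\le\int k_R(t)\,\|\psi(\cdot-t)-\psi\|\,dt\to0\qquad\text{as }R\to\infty. \qquad ∎
$$

*Proof of the theorem.* We claim that, for almost every $\boldsymbol x$, each coordinate of $\boldsymbol\phi(\boldsymbol x,\cdot)$ is a constant plus an element of $\mathcal S$. In case (a), this follows from (S.2) applied to $t\mapsto\mathbb E\,\boldsymbol q(t,\boldsymbol x,\boldsymbol X_2)$.

In case (b), put $B(\boldsymbol x,t)=\int\|\boldsymbol\phi(\boldsymbol x,y)\|_2^2f(y-t)\,dy$. By Fatou's lemma, $B$ is lower semicontinuous in $t$, so its supremum may be taken over rational $t$. Suppose that this supremum is infinite on a set of $\boldsymbol x$ of positive probability. On that set, choose measurably rationals $t_j(\boldsymbol x)$ with $B(\boldsymbol x,t_j(\boldsymbol x))\ge2^j$ for $j\ge1$. Let $\eta$ take each of the values $\pm t_j(\boldsymbol X)$ with probability $2^{-j-1}$ there, and let $\eta=0$ elsewhere. Then $\boldsymbol\phi(\boldsymbol X,\epsilon+\eta)$ has infinite second moment, a contradiction.

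Thus $\sup_tB(\boldsymbol x,t)<\infty$ almost everywhere. By Lemma S.1, $\boldsymbol\mu_{\boldsymbol x}(t)=\mathbb E\boldsymbol\phi(\boldsymbol x,\epsilon+t)$ is continuous in $t$. Compare $\eta=0$ with $\eta=\pm t\,\mathbf 1\{\boldsymbol X\in A\}$, where the sign is an independent fair coin. For every measurable $A$,
$$
\mathbb E\big[\mathbf 1\{\boldsymbol X\in A\}\{\boldsymbol\mu_{\boldsymbol X}(t)+\boldsymbol\mu_{\boldsymbol X}(-t)-2\boldsymbol\mu_{\boldsymbol X}(0)\}\big]=\boldsymbol0 .
$$
Using rational $t$ and continuity, we find that $\boldsymbol\mu_{\boldsymbol x}-\boldsymbol\mu_{\boldsymbol x}(0)$ is odd for almost every $\boldsymbol x$. Lemma S.1 now proves the claim.

Since $1\in\mathcal N$ and $\mathbb E\ell(\epsilon)=0$, the function $\ell-\ell_2$ is orthogonal to both $\mathcal S$ and the constants. Hence (2.2) also holds with $\ell_2$ in place of $\ell$. Therefore
$$
\mathbf 0\preceq\operatorname{Cov}\Big\{\boldsymbol\phi-\frac{\ell_2(\epsilon)\mathbf\Omega\boldsymbol X}{I_2(f)}\Big\}=\operatorname{Cov}(\boldsymbol\phi)-\frac{\mathbf\Omega}{I_2(f)} .
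$$

For sharpness, take the influence functions in (2.1). They satisfy (2.2) by (S.3), and they have the form in (a). They also satisfy the moment requirements in (b), because $\varphi$ is bounded and odd and $\epsilon_1-\epsilon_2+\eta$ is conditionally symmetric. ∎

### S.3 Proof of Theorem 3.1

By Theorem 2.1, $I_2(f)=I(f)$ if and only if $\ell\in\mathcal S$, or equivalently $\ell\perp\mathcal N$.

(i) Translate $f$ so that it is even. If $g\in\mathcal N$, the odd part $u$ of $gf$ satisfies $u*f=0$. The Fourier transform of $u$ then vanishes on a dense set, so $u=0$. Thus $g$ is even and is orthogonal to the odd function $\ell$.

(ii) Here $\ell$ is bounded, and $\mathrm{KL}(t)=\int_0^t\mathbb E\ell(\epsilon+y)\,dy$ has a continuous integrand. Hence $\mathrm{KL}$ is even if and only if $t\mapsto\mathbb E\ell(\epsilon+t)$ is odd. In that case, $\ell\in\mathcal S$ by Lemma S.1.

Conversely, $g_t=\{f(\cdot-t)+f(\cdot+t)\}/f$ is bounded. It belongs to $\mathcal N$ because $f*\check f$ is even. If $\ell\perp\mathcal N$, then
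$$
0=\langle\ell,g_t\rangle=\mathbb E\ell(\epsilon+t)+\mathbb E\ell(\epsilon-t)\qquad\text{for all }t. \qquad ∎
$$

### S.4 Proof of Theorem 3.2

By scaling, take $f=\gamma_\nu$, where $\gamma_\nu(x)=x^{\nu-1}e^{-x}/\Gamma(\nu)$ for $x>0$. Its Laplace transform is $(1+z)^{-\nu}$.

Let $g\in\mathcal N$ be nonzero, and put $U(z)=\int_0^\infty e^{-zx}g(x)f(x)\,dx$. This function is bounded and continuous on $\operatorname{Re}z\ge0$ and analytic in the interior. Define $M(z)=(1+z)^\nu U(z)$. Evenness of $w_g$ is equivalent to
$$
M(z)=M(-z)\qquad\text{for }z\in i\mathbb R .
$$
Extend $M$ to the left half-plane by this identity. By Morera's theorem the extension is entire, and it is $O\{(1+|z|)^\nu\}$. By Liouville's theorem it is an even polynomial. Its coefficients are real because $U$ is real on $(0,\infty)$. Its degree $d$ is less than $\nu$ by the Riemann–Lebesgue lemma.

Expanding $M$ in powers of $1+z$ gives $gf=\sum_{j=0}^dc_j\gamma_{\nu-j}$ with $c_d\ne0$. Near zero, $g^2f$ is therefore of exact order $x^{\nu-2d-1}$, so $g\in L^2(f)$ forces $2d<\nu$. Conversely, each even real polynomial with $2d<\nu$ yields an element of $\mathcal N$. The monomial $z^{2k}$ corresponds to $g=f^{(2k)}/f$, which proves the description of $\mathcal N$.

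If $\nu\le4$, then $\mathcal N$ consists of the constants, and $I_2(f)=I(f)$. If $\nu>4$, put $u_j=\gamma_{\nu-j}/\gamma_\nu$ for $j=0,1,2$. Then
$$
\ell=1-u_1,\qquad \frac{f''}f=u_2-2u_1+1,\qquad
\langle u_j,u_k\rangle=\frac{\Gamma(\nu)\Gamma(\nu-j-k)}{\Gamma(\nu-j)\Gamma(\nu-k)} .
$$
Both $\ell$ and $f''/f$ are orthogonal to the constants, and
$$
\|\ell\|^2=\frac1{\nu-2},\qquad
\Big\langle\ell,\frac{f''}f\Big\rangle=\frac{-2}{(\nu-2)(\nu-3)},\qquad
\Big\|\frac{f''}f\Big\|^2=\frac{2(\nu+2)}{(\nu-2)(\nu-3)(\nu-4)} .
$$
Projecting $\ell$ on $f''/f$ gives the stated bound. For $\nu\le8$, the functions $1$ and $f''/f$ span $\mathcal N$, so equality holds. ∎

### S.5 Proof of Theorem 3.3

The variable $W=e^\epsilon$ is standard exponential and $\ell(\epsilon)=W-1$, so $I(f)=1$. Since $1\in\mathcal N$ and $\ell\perp1$, it suffices to find the squared distance from $\ell$ to the mean-zero elements of $\mathcal N$.

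*Step 1: a condition on power series.* The Laguerre polynomials $\Lambda_k$ form an orthonormal basis for the law of $W$. They satisfy $\Lambda_1(W)=1-W$ and
$$
\mathbb E\{\Lambda_k(W)e^{-\lambda W}\}=\lambda^k/(1+\lambda)^{k+1},\qquad\lambda>0 .
$$
Write a mean-zero $g$ as $g(\epsilon)=\sum_{k\ge0}c_k\Lambda_{k+1}(W)$, and put $C(z)=\sum_{k\ge0}c_kz^k$. With $\lambda=e^{-t}$ and $z=\lambda/(1+\lambda)$,
$$
\int_{-\infty}^tw_g=\mathbb E[g(\epsilon_1)\mathbf 1\{\epsilon_1-\epsilon_2\le t\}]=\mathbb E\{g(\epsilon)e^{-\lambda W}\}=z(1-z)C(z).
$$
Since $\int w_g=0$, the function $w_g$ is even exactly when this primitive is odd in $t$. Replacing $t$ by $-t$ replaces $z$ by $1-z$. Thus
$$
g\in\mathcal N\iff C(1-z)=-C(z)\quad\text{for }0<z<1. \tag{S.4}
$$

*Step 2: a change of basis.* Let $P_k$ be the Meixner–Pollaczek polynomials with parameters $1/2$ and $\pi/3$ (Koekoek et al., 2010, Section 9.7). They are orthonormal for the probability density
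$$
\mu(x)=\frac{\sqrt3}2\,e^{-\pi x/3}\operatorname{sech}(\pi x),
$$
and they are complete because $\mu$ has exponential tails. Their generating function is
$$
\sum_{k\ge0}P_k(x)z^k=(1-e^{i\pi/3}z)^{-1/2+ix}(1-e^{-i\pi/3}z)^{-1/2-ix}
=\frac{e^{\{\pi/3+2\theta(z)\}x}}{\sqrt{1-z+z^2}},
$$
where $0<z<1$ and $\theta(z)=\arctan\{(2z-1)/\sqrt3\}$.

The map $g\mapsto\chi=\sum_kc_kP_k$ is an isometry from the mean-zero part of $L^2(f)$ onto $L^2(\mu)$. It sends $\ell$ to the constant $-1$. The generating series converges in $L^2(\mu)$, and taking its inner product with $\chi$ gives
$$
C(z)=\frac{\sqrt3}{2\sqrt{1-z+z^2}}\int\chi(x)\,e^{2\theta(z)x}\operatorname{sech}(\pi x)\,dx .
$$
The substitution $z\mapsto1-z$ fixes $1-z+z^2$ and changes the sign of $\theta$. By uniqueness of the two-sided Laplace transform, (S.4) holds if and only if $\chi$ is odd.

*Step 3: the projection.* It remains to find the squared distance in $L^2(\mu)$ from $-1$ to the odd functions. For each $x>0$,
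$$
\min_y\{(1+y)^2\mu(x)+(1-y)^2\mu(-x)\}=\frac{4\mu(x)\mu(-x)}{\mu(x)+\mu(-x)}=\frac{\sqrt3}{\cosh(\pi x)\cosh(\pi x/3)} .
$$
The minimizer $y=\tanh(\pi x/3)$ is bounded, so it defines an element of $L^2(\mu)$. Substituting $y=\tanh(\pi x/3)$ in the integral, we obtain
$$
I_2(f)=\int_0^\infty\frac{\sqrt3\,dx}{\cosh(\pi x)\cosh(\pi x/3)}
=\frac{3\sqrt3}\pi\int_0^1\frac{1-y^2}{1+3y^2}\,dy=\frac43-\frac{\sqrt3}\pi. \qquad ∎
$$

### S.6 Proof of Theorem 3.4

Write $f=f_\star$, and define
$$
g_1(x)=e^x\mathbf 1_{[0,1]}(x),\qquad g_2(x)=g_1(1-x),\qquad g_3(x)=e^{-x}\mathbf 1_{[0,\infty)}(x).
$$
Then $f=g_1*g_3/(e-1)$, which is a log-concave density. Near zero, $f'^2/f$ is of order $1/x$, so $I(f)=\infty$.

We construct a function $u$ that integrates to zero against every pairwise score and has the same limit as $f'$ at $0+$. The construction reflects one convolution factor of $f$, a device familiar from phase retrieval (Walther, 1963).

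*Step 1: the construction.* The Laplace transforms of $g_1$, $g_2$ and $f$ are
$$
G_1(z)=\frac{1-e^{1-z}}{z-1},\qquad
G_2(z)=\frac{e-e^{-z}}{z+1}=e^{-z}G_1(-z),\qquad
F(z)=\frac{G_1(z)}{(e-1)(z+1)} .
$$
Neither $G_1$ nor $G_2$ vanishes on $i\mathbb R$, and the ratio $G_1/G_2$ is inverted by $z\mapsto-z$. Therefore
$$
M(z)=\kappa z\Big\{\frac{G_2(z)}{G_1(z)}-\frac{G_1(z)}{G_2(z)}\Big\},\qquad \kappa=\frac1{e-e^{-1}},
$$
is even on $i\mathbb R$.

We have $(g_1*g_1)(x)=e^x\min(x,2-x)$ on $[0,2]$. Let $\rho=(g_1*g_1)'+g_1*g_1$. This function is bounded, is supported on $[0,2]$, and equals $(1+2x)e^x$ on $(0,1)$. Define
$$
R(x)=\sum_{j\ge0}e^{-j-1}\rho(x-j),\qquad q=g_1-\kappa g_2+\kappa R,\qquad d=\frac{q-q*g_3}{e-1},\qquad u=f'-d .
$$
All these functions vanish on $(-\infty,0)$. They are integrable because $|R(x)|\lesssim e^{-x}$.

The transform of $R$ is $(z+1)G_1^2/(e-e^{-z})=G_1^2/G_2$. Hence the transform of $u$ on $i\mathbb R$ is
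$$
\frac{z}{(e-1)(z+1)}\Big(\kappa G_2-\kappa\frac{G_1^2}{G_2}\Big)=M(z)F(z).
$$
The transform of $u*\check f$ is thus $M(z)F(z)F(-z)$, which is even. So $u*\check f$ is even, and
$$
\int\psi_\varphi u=\int\varphi\,(u*\check f)=0\qquad\text{for all }\varphi\in\Phi. \tag{S.5}
$$

*Step 2: the bound.* On $(0,1)$,
$$
q(x)=e^x-\kappa e^{1-x}+\kappa(1+2x)e^{x-1},
$$
and the choice of $\kappa$ gives $q(0+)=0$. Hence $|q(x)|\lesssim\min(x,1)e^{-x}$ for $x>0$. It follows that
$$
|d(x)|\lesssim(1+x)\min(x,1)e^{-x}\lesssim(1+x)f(x),
$$
so $\int d^2/f<\infty$. The density $f$ is absolutely continuous with $f'\in L^1(\mathbb R)$. Integration by parts and (S.5) give
$$
a(\varphi)=-\int\psi_\varphi f'=-\int\psi_\varphi d .
$$
By the Cauchy–Schwarz inequality, $I_2(f)\le\int d^2/f<\infty$.

*Step 3: smoothing.* Let $\zeta_1,\zeta_2$ be independent $N(0,\tau^2)$ variables. For $\varphi\in\Phi$, put $\bar\varphi(t)=\mathbb E\varphi(t+\zeta_1-\zeta_2)$, which lies in $\Phi$. The value of $a(\bar\varphi)$ under $f$ equals that of $a(\varphi)$ under $f_\tau$. Moreover,
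$$
(\bar\varphi*f)(x)=\mathbb E(\varphi*f_\tau)(x+\zeta_1).
$$
By Jensen's inequality, $v(\bar\varphi)$ under $f$ is at most $v(\varphi)$ under $f_\tau$. Thus $I_2(f_\tau)\le I_2(f)$.

The density $f_\tau$ is smooth, positive and log-concave, and $I(f_\tau)\le\tau^{-2}$. Fisher information is lower semicontinuous under weak convergence (Huber and Ronchetti, 2009, Section 4.4). Hence $I(f_\tau)\to\infty$ as $\tau\to0$. ∎

### S.7 Proof of Theorem 4.1

Put $r=\sqrt{s\log p/n}$ and $\boldsymbol\delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*$. Write $\epsilon_{ij}=\epsilon_i-\epsilon_j$, and define $\widehat\epsilon_{ij}$ and $\boldsymbol X_{ij}$ likewise. The symbol $\widetilde O_p$ means $O_p$ up to a fixed power of $\log n$. The errors in (B1) are $\widetilde O_p(r)$, and (B2) gives
$$
\sqrt n\,r^2\sqrt{\log p}+r\log^2p=O(n^{-\iota/2}). \tag{S.6}
$$
Every $\varphi\in\Phi_n$ satisfies $|\varphi|\le b$ and $|\varphi'|\lesssim b^2$, and $\varphi'$ has Lipschitz constant $O(b^3)$.

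*Step 1: the selected score.* Condition on $\mathcal I_1$. For $h\in\mathcal H$ and indices in $\mathcal I_2$, let $\widehat\psi_{hi}=(m-1)^{-1}\sum_{j\ne i}\varphi_h(\widehat\epsilon_{ij})$. The Lipschitz bounds and a variance calculation give
$$
\mathbb E|\widehat a(\varphi_h)-a(\varphi_h)|+\mathbb E|\widehat\psi_{hi}-\psi_{\varphi_h}(\epsilon_i)|\lesssim b^2(\|\boldsymbol\delta\|_2+m^{-1/2}).
$$
Since $|\varphi_h|\le1$, the same bound holds for the expected absolute difference between $m^{-1}\sum_i\widehat\psi_{hi}\widehat\psi_{h'i}$ and $\langle\psi_{\varphi_h},\psi_{\varphi_{h'}}\rangle$. Summing over the $b^4$ pairs $(h,h')$ yields
$$
\sup_{\varphi\in\Phi_n}\big\{|\widehat a(\varphi)-a(\varphi)|+|\widehat v(\varphi)-v(\varphi)|\big\}=\widetilde O_p(r). \tag{S.7}
$$

By (S.3), $v(\varphi)-2a(\varphi)=\|\psi_\varphi-\ell_2\|^2-I_2(f)$. The map $h\mapsto\varphi_h$ is continuous in the supremum norm. Every fixed finite combination of the $\varphi_h$ is therefore a uniform limit of members of $\Phi_n$, and Theorem 2.1 gives $\inf_{\Phi_n}\|\psi_\varphi-\ell_2\|\to0$. Together with (S.7), this shows that $\psi:=\psi_{\widehat\varphi}$ satisfies $\|\psi-\ell_2\|\to0$ in probability. Hence
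$$
\widehat a\xrightarrow{\mathbb P}I_2(f)>0,\qquad \sigma_n^2:=\|\psi\|^2/\widehat a^2\xrightarrow{\mathbb P}1/I_2(f).
$$

*Step 2: linearization.* From now on, condition on $\mathcal I_1$ and $\mathcal I_2$, and let indices range over $\mathcal I_3$. Put
$$
\boldsymbol U(\boldsymbol\delta)=\frac1{N(N-1)}\sum_{i\ne j}\widehat\varphi(\epsilon_{ij}-\boldsymbol X_{ij}^\top\boldsymbol\delta)\boldsymbol X_{ij}.
$$
Then $\mathbb E\boldsymbol U(\boldsymbol0)=\boldsymbol0$ and
$$
\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*
=\Big\{\boldsymbol\delta+\frac{\widehat{\mathbf\Omega}\,\mathbb E\boldsymbol U(\boldsymbol\delta)}{2\widehat a}\Big\}
+\frac{\widehat{\mathbf\Omega}\{\boldsymbol U(\boldsymbol\delta)-\mathbb E\boldsymbol U(\boldsymbol\delta)\}-\mathbf\Omega\boldsymbol U(\boldsymbol0)}{2\widehat a}
+\frac{\mathbf\Omega\boldsymbol U(\boldsymbol0)}{2\widehat a}. \tag{S.8}
$$

For any $\boldsymbol u$, Taylor's formula and (A1) give
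$$
|\boldsymbol u^\top\{\mathbb E\boldsymbol U(\boldsymbol\delta)+2a(\widehat\varphi)\mathbf\Sigma\boldsymbol\delta\}|\lesssim b^3\|\boldsymbol u\|_2\|\boldsymbol\delta\|_2^2 .
$$
Up to $\widetilde O_p(r^2)$ in the maximum norm, the first term of (S.8) therefore equals
$$
\Big\{1-\frac{a(\widehat\varphi)}{\widehat a}\Big\}\boldsymbol\delta-\frac{a(\widehat\varphi)}{\widehat a}(\widehat{\mathbf\Omega}-\mathbf\Omega)\mathbf\Sigma\boldsymbol\delta .
$$
This is itself $\widetilde O_p(r^2)$ by (B1) and (S.7).

The $k$th coordinate of the numerator of the second term is the centered U-statistic with kernel
$$
D_{ijk}=\{\widehat\varphi(\widehat\epsilon_{ij})-\widehat\varphi(\epsilon_{ij})\}\,\widehat{\boldsymbol\omega}_k^\top\boldsymbol X_{ij}+\widehat\varphi(\epsilon_{ij})(\widehat{\boldsymbol\omega}_k-\boldsymbol\omega_k)^\top\boldsymbol X_{ij}.
$$
A product of two sub-Gaussian variables is sub-exponential, so $D_{ijk}$ has sub-exponential norm $\widetilde O_p(r)$, uniformly in $k$. A U-statistic of order two is an average of means of $\lfloor N/2\rfloor$ independent copies of its kernel (Hoeffding, 1963). By Jensen's inequality, it obeys the same Bernstein bound as such a mean. A union bound shows that the second term is $\widetilde O_p(r\sqrt{\log p/n})=\widetilde O_p(r^2)$.

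For the third term, put $\bar\psi_i=(N-1)^{-1}\sum_{j\ne i}\widehat\varphi(\epsilon_{ij})$. Oddness gives $\boldsymbol U(\boldsymbol0)=2N^{-1}\sum_i\bar\psi_i\boldsymbol X_i$. By Hoeffding's inequality given $\epsilon_i$, the variable $\bar\psi_i-\psi(\epsilon_i)$ has sub-Gaussian norm $O(b/\sqrt N)$. Conditioning on the errors and using (A1), we obtain
$$
\Big\|N^{-1}\sum_i\{\bar\psi_i-\psi(\epsilon_i)\}\mathbf\Omega\boldsymbol X_i\Big\|_\infty=\widetilde O_p(\sqrt{\log p}/n)=\widetilde O_p(r^2).
$$
Define $\boldsymbol V_i=\psi(\epsilon_i)\mathbf\Omega\boldsymbol X_i/\widehat a$. By (S.6),
$$
\Big\|\sqrt N(\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*)-N^{-1/2}\sum_i\boldsymbol V_i\Big\|_\infty=o_p(1/\sqrt{\log p}). \tag{S.9}
$$

*Step 3: the bootstrap.* We have
$$
\widehat{\boldsymbol\omega}_k^\top\widehat{\boldsymbol g}_i-\widehat aV_{ik}
=\frac{\sum_{j\ne i}D_{ijk}}{N-1}+\{\bar\psi_i-\psi(\epsilon_i)\}\boldsymbol\omega_k^\top\boldsymbol X_i-\frac{\sum_{j\ne i}\widehat\varphi(\epsilon_{ij})\boldsymbol\omega_k^\top\boldsymbol X_j}{N-1}.
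$$
Each of the three terms has sub-exponential norm $\widetilde O_p(r)$. This follows from the triangle inequality for the first, the product bound for the second, and conditioning on the errors for the third. The maximum absolute value over $i$ and $k$ is thus $\widetilde O_p(r\log p)$. With $\boldsymbol T_0=N^{-1/2}\sum_i\xi_i\boldsymbol V_i$, the Gaussian maximal inequality and (S.6) give
$$
\mathbb E(\|\boldsymbol T-\boldsymbol T_0\|_\infty\mid\mathcal D)=\widetilde O_p(r\log^{3/2}p)=o_p(1/\sqrt{\log p}). \tag{S.10}
$$

*Step 4: Gaussian approximation.* We use three published results for centered vectors in $\mathbb R^p$ whose coordinate variances are bounded above and away from zero.

1. Suppose that the coordinates of independent, identically distributed vectors $\boldsymbol V_i$ satisfy $\mathbb E|V_{ik}|^3\le B$, $\mathbb EV_{ik}^4\le B^2$ and $\mathbb Ee^{|V_{ik}|/B}\le2$, with $B\ge1$. Then, uniformly over rectangles, the law of $N^{-1/2}\sum_i\boldsymbol V_i$ differs from the Gaussian law with the same covariance by $O[\{B^2\log^7(Np)/N\}^{1/6}]$ (Chernozhukov et al., 2017, Proposition 2.1).
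2. The $\mathcal G$-norm of a Gaussian vector falls in a given interval of length $x$ with probability $O(x\sqrt{\log p})$ (Chernozhukov et al., 2017, Lemma A.1).
3. If two Gaussian covariance matrices differ entrywise by at most $\Delta$, the Kolmogorov distance between the two $\mathcal G$-norms is $O[\Delta^{1/3}\{1\vee\log(2p/\Delta)\}^{2/3}]$ (Chernozhukov et al., 2015, Theorem 2).

Our vectors $\boldsymbol V_i$ are conditionally independent and identically distributed, with mean zero and covariance $\sigma_n^2\mathbf\Omega$. The first result applies with $B=O_p(b^3)$, and its error tends to zero by (B2). Together with (S.9) and the second result, this proves the first display of the theorem conditionally on $\mathcal I_1$ and $\mathcal I_2$, in probability. Bounded convergence removes the conditioning.

Given $\mathcal D$, the vector $\boldsymbol T_0$ is Gaussian with covariance $N^{-1}\sum_i\boldsymbol V_i\boldsymbol V_i^\top$. By Bernstein's inequality, this matrix differs entrywise from $\sigma_n^2\mathbf\Omega$ by $\widetilde O_p(\sqrt{\log p/n})$. The third result, (S.10) and the second result give the second display.

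Finally, let $\Psi$ be the continuous distribution function of $\|\boldsymbol Z\|_{\mathcal G}$. The second display gives $\Psi(Q_{1-\alpha}/\sigma_n)\to1-\alpha$ in probability. The first shows that $\Psi(\sqrt N\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_{\mathcal G}/\sigma_n)$ is asymptotically uniform on $(0,1)$. The coverage statement follows. ∎
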